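# On Scheduling Symmetric Task Queues Observed Only at Service: An Iterated-Logarithm Law and a Sharp Capacity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $M$ symmetric nodes with Bernoulli task arrivals that share $K\le M/2$ servers in discrete time. A *centralized controller* (CC) learns the length of a queue only by assigning a server to it, and the server is wasted if the queue is empty. For queues of capacity one and integer $M/K$, the myopic policy is known to be optimal. Larger queues were left open. This paper gives matching bounds on their optimal long-run performance in three settings.

1. The load is one, queues are unbounded, and each task expires at $\mu$ times the arrival rate of a node. For $M\ge1/\mu$, the smallest fraction of lost tasks is $\mu(\log^*(1/\mu)+O(1))$, where $\log^*$ is the iterated logarithm.
2. The load is one, queues have capacity $C$, and tasks do not expire. As $C\to\infty$, the smallest loss $L^*$ satisfies $\ln(1/L^*)\sim\min\{C\ln C+\frac{C^2}{2}\ln\frac{M}{M-K},\ \ln(MC)\}$.
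3. There is one server with load $1-\epsilon$, queues are unbounded, and tasks do not expire. For $M\ge 1/\epsilon$, the smallest mean queue length is $\log^*(1/\epsilon)+O(1)$.

The bounds are attained by deliberately leaving a few tasks in every queue. Under exhaustive service, the three quantities are at least of order $\mu\ln(1/\mu)$, $e^{-10C}$ and $\ln(1/\epsilon)$. Finally, without expiration, the associated discounted restless bandit is shown to be Whittle indexable for every finite capacity.

## I. Introduction and System Model

In polled access networks, sensor networks and distributed computing, a scheduler often hears from a queue only while serving it. Iannello, Simeone and Spagnolini [1] formulated this problem as a restless multi-armed bandit (RMAB). For queues of capacity one, integer $M/K$ and suitably ordered transition probabilities, they proved that the *myopic policy* (MP), which serves the nodes most likely to be nonempty, is optimal. For larger queues they let a served node report its queue length. They observed a numerical gap between the MP and an upper bound, and left the optimal policy open.

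Larger queues introduce a new effect. A task left in a queue makes the next visit safe, so that the CC gets a fresh report without risking a server. Such a *reserve* shrinks only if nothing has arrived since the last visit. This is exponentially unlikely in the waiting time, so the CC can then afford to wait exponentially longer. Each reserved task therefore adds one level to a tower of exponentials in the time between wasted servers. We show that this can be realized under the hard limit of $K$ servers per slot, and that no policy does essentially better.

### A. Markov Formulation

There are $M$ nodes and $1\le K\le M/2$ servers. The ratio $M/K$ need not be an integer. Node $i$ holds $Q_i(t)\le C$ tasks at the start of slot $t$, where $C\le\infty$ and $Q_i(1)=0$. A slot has three steps.

1. The CC schedules at most $K$ distinct nodes. Each of them *reports* $Q_i(t)$ and completes one task if it has any.
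2. Each remaining task expires with probability $\gamma$. We denote by $Q_i'(t)$ the number of tasks left.
3. At each node a task arrives with probability $p$. It is lost if $Q_i'(t)=C$.

All these random events are independent. For $C=1$ this is an instance of the model in [1]. For $\gamma=0$ and $C<\infty$ it is an instance of [1, Sec. V]. We write
$$p=(1-\epsilon)K/M,\qquad \gamma=\mu p,\qquad q=-\ln(1-p)\in[p,2p],$$
and study three settings:

- **(S1)** *Time-sensitive tasks:* $\epsilon=0$, $C=\infty$, $0<\mu\le1/2$.
- **(S2)** *Finite capacity:* $\epsilon=0$, $C<\infty$, $\mu=0$.
- **(S3)** *Heavy traffic:* $K=1$, $C=\infty$, $\mu=0$, $0<\epsilon\le1/2$.

### B. Related Work and Contributions

**Main Contributions:** In (S1), the optimal fraction of lost tasks is $\mu\log^*(1/\mu)+O(\mu+\sqrt{\mu/M})$, uniformly in $M$ and $K$ (Theorem 8). In (S2), the loss is governed by the exponent
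$$\Phi=C\ln C+qC^2/2 \tag{1}$$
until it reaches the order $1/(MC)$, which even a fully informed CC cannot beat (Theorem 9). The transition occurs at $C\sim\ln M/\ln\ln M$ for fixed $K$, and at $C\sim\sqrt{2\ln M/q}$ for fixed $K/M$. The MP needs $C$ at least of order $\ln M$ to reach that loss. In (S3), the optimal mean queue length is $\log^*(1/\epsilon)+O(1+1/(M\epsilon))$ (Theorem 11). Lastly, the indexability result of [1], which concerns $C=1$ without expiration, is extended to every finite $C$ (Theorem 12).

**Related Work:** Larger buffers have been treated when one activation resets the buffer, so that a belief reduces to an age. Examples are the battery model of [3], the finite-buffer load-balancing model of [4], and the related reset processes of [5]. For multi-state beliefs, indexability is usually approached through sufficient conditions [6]. The large-system results [7], [8] compare index policies with Whittle's relaxation [2] for a fixed finite arm and fixed $K/M$. They do not say how the optimal value depends on $C$, $\mu$ or $\epsilon$.

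In symmetric polling systems with switchover times, exhaustive service is optimal [9]. The closest work to (S3) is [10]. Its model differs only in that the scheduler also sees the current queue of the node it served last, and its Proposition 1 asserts that exhaustive service is again optimal. Proposition 5 and Theorem 11 below show that this cannot hold when $\epsilon$ is small and $M\ge1/\epsilon$.

Our policy draws on three known ideas. Holding back work to prevent idleness is the safety-stock principle [11]. Letting real arms follow independent virtual ones is used in [12]. Spacing queue probes by timers appears in load balancing [13].

*Notation:* Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=e^{\mathrm{tow}(k)}$, and $\log^*u=\min\{k\ge0:\mathrm{tow}(k)\ge u\}$. The letter $c$ denotes a positive absolute constant that may change between occurrences. We write $x^+=\max\{x,0\}$, and $\mathrm{Bin}(n,p)$ for a binomial variable.

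## II. Problem Formulation

### A. Problem Definition

A policy chooses the scheduled set from all earlier decisions and reports, possibly at random. Its *loss* and *backlog* are
$$L=\limsup_{T\to\infty}\frac{\mathrm E[\text{tasks expired or rejected by slot }T]}{MpT},\qquad b=\limsup_{T\to\infty}\frac1{MT}\sum_{i}\sum_{t\le T}\mathrm E\,Q_i(t).$$
Their infima over all policies are $L^*$ and $b^*$. In (S1) and (S2) the throughput is $K(1-L)$. In (S3) the mean delay is $b/p$ by Little's law, and we consider only policies with $b<\infty$.

We allow servers to idle. Our policies keep their guarantees if idle servers are assigned to arbitrary unscheduled nodes. The results therefore also hold when exactly $K$ nodes must be scheduled, as in [1].

### B. Report Rates

Fix a policy. We write $\langle Z\rangle$ for the limit of $\frac1{MT}\sum_i\sum_{t\le T}\mathrm E Z_i(t)$. It is taken along a sequence of horizons that attains the limsup under study and on which the countably many averages below converge. The normalized rate of reports equal to $y$ is
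$$\nu_y=\langle \mathbf 1\{i\text{ is scheduled},\ Q_i=y\}\rangle/p .$$

We have $\mathrm EQ_i(T)=o(T)$. This is clear in (S1) and (S2). In (S3) it follows from $\sum_{t\le T}\mathrm EQ_i(t)\ge(\mathrm EQ_i(T))^2/2$. Tasks are thus completed at rate $Mp(1-L)$, and counting servers gives
$$\nu_0\le 2\epsilon+L. \tag{2}$$
Counting expirations gives
$$L\ge\mu\langle Q'\rangle. \tag{3}$$

The *gap* after a report is the number $\tau\le\infty$ of slots until the same node is scheduled again. The CC hears nothing from the node in the meantime. Hence, given the past, $\tau$ is independent of that node's subsequent arrivals and expirations. At most one gap per node is cut by the horizon, which does not affect the rates at which gaps occur.

### C. Arrival Histories

**Lemma 1.** *Suppose that a scheduled node also reveals the times of all its earlier arrivals, lost or not. Every policy for this richer model has the same loss and backlog as some policy for the original model.*

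*Proof:* At each report, let the CC draw the node's arrivals during the preceding gap from their conditional law given the gap and the two reports that bound it. It then runs the richer policy on the drawn arrivals.

Given the past, the joint law of a node's arrivals during a gap and its next report depends only on its last report and the gap, independently across nodes. By induction, decisions, reports and drawn arrivals have the same joint law as decisions, reports and true arrivals in the richer model. The law of the decisions and reports determines the expected completions and queue lengths in every slot, and hence the expected losses. ∎

We use the richer model for all upper bounds on $L^*$ and $b^*$.

## III. Lower Bounds

### A. A Bound with Full Information

**Lemma 2.** *Even if the CC sees all queues, $L\ge\sqrt{\mu/M}/c$ in (S1), $L\ge1/(cMC)$ in (S2), and $b\ge1/(cM\epsilon)$ in (S3).*

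*Proof:* Let $N\sim\mathrm{Bin}(Ms,p)$ count the arrivals in slots $t,\dots,t+s-1$. Its variance is $v\ge Ks/4$, and its fourth central moment is at most $3v^2+v\le7v^2$. Hölder's inequality gives $\mathrm E(N-\mathrm EN)^+\ge\frac12\sqrt{v/7}$.

At most $Ks$ of these tasks are completed by slot $t+s$. The others are lost or are counted in $\sum_iQ_i'(t+s)$. Therefore
$$M\langle Q'\rangle+MpLs\ \ge\ \mathrm E(N-Ks)^+\ \ge\ \sqrt{Ks}/11-\epsilon Ks .$$
In (S1), use (3) and $s=\lceil1/\gamma\rceil$. In (S2), use $Q'\le C$ and $s=\lceil(22MC)^2/K\rceil$. In (S3), take $s=\lfloor(22\epsilon)^{-2}\rfloor$ if $\epsilon\le1/22$, and use $b\ge p$ otherwise. ∎

### B. A Reserve Is Necessary

**Lemma 3.** *In (S1) and (S3), every policy satisfies $\langle Q'\rangle\ge\log^*(1/\delta)-c$, where $\delta=2\epsilon+L$.*

*Proof:* Let $F_y=\nu_0+\dots+\nu_y$. For $y\ge1$, a report of at most $y$ followed by a gap without arrivals leads to a report of at most $y-1$. Gaps longer than $s$ occur at normalized rate at most $1/(ps)$. Hence
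$$F_{y-1}\ge\Big(F_y-\frac1{ps}\Big)e^{-qs}.$$
Taking $s=2/(pF_y)$ gives $F_{y-1}\ge\frac12F_ye^{-4/F_y}\ge e^{-6/F_y}$. Thus $w_y=3+6/F_y$ satisfies $w_{y-1}\le e^{w_y}$, where $w_y=\infty$ if $F_y=0$.

Let $J=\log^*(1/\delta)-3$. We may assume $J\ge1$. By (2), $w_0>\mathrm{tow}(J+2)$, so that $w_y>\mathrm{tow}(J+2-y)$ for $y\le J$. Since $\mathrm{tow}(2)>6$ and $\mathrm{tow}(k)\ge2^k$, we get
$$F_y\le12\cdot2^{-(J+2-y)},\qquad y\le J.$$

A queue crosses from $x$ to $x+1$ at rate $p\langle\mathbf 1\{Q'=x\}\rangle$. It crosses back only through a report of $x+1$ or an expiration. Hence $\langle\mathbf 1\{Q'=x\}\rangle\le F_{x+1}+L$, and
$$\langle Q'\rangle\ge J-\sum_{x<J}(J-x)(F_{x+1}+L)\ge J-12-\delta J^2 .$$
The last term is bounded by an absolute constant. ∎

### C. Queues of Finite Capacity

**Lemma 4.** *In (S2), every policy satisfies $L\ge e^{-\Phi-cC}$.*

*Proof:* A report $y\ge1$ leaves $k=C-y+1$ free cells. Put $s=k+\lceil1/p\rceil$.

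If the following gap is at most $s$, the next report is $y-1$ with probability at least $e^{-qs}\ge e^{-qk-3}$.

If the gap is longer, a task is lost whenever $k+1$ tasks arrive in its first $s$ slots. These slots contain $k+1$ disjoint blocks of at least $1/(2p(k+1))$ slots. Each block has an arrival with probability at least $1/(4(k+1))$. A loss therefore has probability at least $\kappa=(4C+4)^{-(C+1)}$.

Adding the two cases gives
$$\nu_y\le e^{q(C-y+1)+3}\,\nu_{y-1}+L/\kappa .$$
Starting from $\nu_0\le L$, we obtain $\nu_y\le(C+1)e^{qC(C+1)/2+3C}L/\kappa$ for all $y$. The claim follows from $\sum_{y=1}^C\nu_y=1-L$. ∎

### D. Exhaustive and Myopic Policies

A policy is *exhaustive* if a node that reports at least two tasks is always scheduled again in the next slot. When $\mu=0$, the MP is exhaustive under any tie-breaking rule. Indeed, a node is certainly nonempty exactly when its last report was at least two. By induction, all such nodes were scheduled in the previous slot, so there are at most $K$ of them.

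**Proposition 5.** *Every exhaustive policy has $L\ge\mu\ln(1/\mu)/c$ in (S1), $L\ge e^{-10C}$ in (S2), and $b\ge\ln(1/\epsilon)/40$ in (S3).*

*Proof:* At least half of all node-slots are unscheduled. Each of these lies in a gap that starts from an empty queue, counting the time before a node's first report as a gap. Fix $u>0$, and call such a gap *short* if $p\tau\le u$ and *long* otherwise.

If short gaps contain a quarter of all node-slots, they occur at normalized rate at least $1/(4u)$. Then
$$\nu_0\ge e^{-2u}/(4u)>2e^{-5u}. \tag{4}$$
Otherwise, a quarter of all node-slots are unscheduled slots of long gaps.

In (S1), take $u=\frac1{10}\ln(1/\mu)$. If (4) holds, then $L\ge2\sqrt\mu\ge\mu\ln(1/\mu)$. Otherwise, note that in the $l$th unscheduled slot of a gap the mean queue length is $(1-(1-\gamma)^l)/\mu\ge\frac12\min\{pl,1/\mu\}$. Its average over a long gap is at least $u/8$, so $L\ge\mu u/32$.

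In (S2), take $u=2C$. If (4) holds, we are done by (2). Otherwise, a long gap loses on average at least $p\tau-C\ge p\tau/2$ tasks, so $L\ge1/8$.

In (S3), take $u=\frac15\ln(1/\epsilon)$, so that (4) contradicts (2). The mean queue length over the unscheduled slots of a long gap is $p\tau/2$, so $b\ge u/8$. ∎

In the model of [10], the first arrival opportunity of each gap is also observed. For an exhaustive policy that leaves a node only when it sees it empty, this only strengthens (4), and it lowers the mean queue length during a gap by $p$. The last bound thus becomes $b\ge\ln(1/\epsilon)/40-p$.

## IV. The Reserve Policy

The policy has two layers. Each node generates *requests* for service from a virtual queue that depends only on its own arrivals. A second layer fits these requests to the $K$ servers.

### A. The Virtual Queue

Divide time into *frames* of $n$ slots, and assume $a=pn\ge20$. Note that $n\ge2a$. Fix a reserve size $j\ge0$ and integer *rest lengths* $r_0,\dots,r_j\ge1$. Put
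$$\Lambda_d=qn(r_0+\dots+r_{d-1})\ge ad .$$
The rest lengths are *admissible* if $r_d\le e^{\Lambda_d/10}$ for all $d\le j$. In particular, $r_0=1$.

We drop the node index. Let $N_k$ be the number of arrivals in frame $k$, and let $X_k$ be the number of requests in that frame. The virtual queue ignores expiration and overflow. Its length $Y_k$ and its *balance* $x_k$ evolve as
$$Y_k=x_{k-1}+N_{k-1},\qquad x_k=(Y_k-X_k)^+ .$$
After each frame $k$ with $X_k\ge1$, the next requests are set by two rules.

- **(R1)** If $x_k>j$, request the surplus: $X_{k+1}=\min\{n,\,x_k-j\}$.
- **(R2)** If $x_k=j-d$ with $d\ge0$, start a *rest of depth* $d$: make no request for $r_d-1$ frames, and then set $X_{k+r_d}=1$.

The balance $x_k$ depends only on arrivals before frame $k$. The CC therefore learns it by scheduling the node once in frame $k$ or later.

Let $I_k=(X_k-Y_k)^+$. This equals one if a rest of depth $j$ has just passed without arrivals, and zero otherwise. We have
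$$Y_{k+1}=Y_k+N_k-X_k+I_k. \tag{5}$$

Since $x_k\le j+n\max_dr_d$, the virtual queue with its rest timer is a finite Markov chain. The CC starts the $M$ chains independently in a stationary law by drawing a fictitious past.

**Lemma 6.** *For admissible rest lengths, the stationary virtual queue satisfies:*

*a) $\mathrm EY\le j+ca$, $\mathrm{Var}\,Y\le ca$ and $\mathrm{Var}\,X\le ca$;*

*b) $\mathrm EZ^4\le ce^{-a/c}$, where $Z=|X-a|\,\mathbf 1\{|X-a|>a/100\}$;*

*c) $\iota:=\mathrm EI\le2^je^{-\Lambda_{j+1}}$;*

*d) for every integer $C'$,*
$$\Pr[Y_k+N_k\ge C']\le c\sum_{d=0}^j2^dr_de^{-\Lambda_d}\psi_d,\qquad \psi_d=\Pr\big[\mathrm{Bin}((r_d+2)n,p)\ge C'-j+d-1\big].$$

*Proof:* See Appendix A. ∎

The *tower rests* $r_d=\lfloor e^{\Lambda_d/10}\rfloor$ are admissible. They satisfy $\Lambda_{d+1}\ge ar_d\ge10e^{\Lambda_d/10}$, so by induction
$$r_j\ge\mathrm{tow}(j)/2,\qquad\Lambda_{j+1}\ge10\,\mathrm{tow}(j). \tag{6}$$

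### B. Sharing the Servers

Let $\epsilon=0$, so that a frame offers $nK=aM$ services. Fix an integer $R\ge a$. Node $i$ carries a number $h_i\in\{0,\dots,R\}$ of *postponed* requests, initially $\lfloor R/2\rfloor$. Their total $B=\sum_ih_i$ is kept in the interval $\mathcal B=[\lceil MR/4\rceil,\lfloor3MR/4\rfloor]$.

At the start of a frame, let $\Delta=\sum_iX_i-nK$. Call node $i$ *typical* if $Z_i=0$, and call the frame *good* if $\sum_iZ_i\le aM/1000$. The CC proceeds as follows.

1. In a good frame, let $B'$ be the point of $\mathcal B$ nearest to $B+\Delta$. Change the $h_i$ of typical nodes by at most $g=\lfloor a/2\rfloor$ each, so that the new values $h_i'$ sum to $B'$. In any other frame, keep $h'_i=h_i$.
2. Give node $i$ the demand $s_i=X_i+h_i-h_i'$. If $\sum_is_i>nK$, *drop* the excess, keeping at least one request of every node with $X_i\ge1$.
3. List the remaining requests node by node. Use the list to fill the $n$ slots of the first server, then those of the second, and so on, as in [14].

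These steps are feasible. A good frame has at most $M/10$ atypical nodes and $|\Delta|\le aM/90$. Summed over typical nodes, both $h_i$ and $R-h_i$ total at least $MR/4-MR/10=0.15MR$. Since $\min\{g,z\}\ge gz/R$ for $0\le z\le R$, the total $B$ can be moved by at least $0.15gM\ge aM/90$ in either direction.

Typical nodes have $0.49a\le s_i\le1.51a\le n$, and the other nodes have $s_i=X_i\le n$. Hence step 3 never schedules a node twice in one slot. Step 2 is possible because $nK\ge M$. It ensures that the CC learns every balance needed by (R1) and (R2).

**Proposition 7.** *There is an absolute constant $a_0\ge20$ with the following property. If $\epsilon=0$, $R\ge a\ge a_0$ and the rest lengths are admissible, then the reserve policy has*
$$L\le\mu(j+cR)+c\Big[\,2^je^{-\Lambda_{j+1}}+\sum_{d=0}^j2^dr_de^{-\Lambda_d}\psi_d+\frac1{MR}+\frac{e^{-a/c}}{M^2}\Big]. \tag{7}$$
*Here $\psi_d$ is evaluated at $C'=C-R$, and $\psi_d=0$ if $C=\infty$.*

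*Proof:* See Appendix B. ∎

## V. Optimal Loss and Delay

### A. Time-Sensitive Tasks

**Theorem 8.** *In (S1), for all $M\ge2K$,*
$$\max\Big\{\mu\Big(\log^*\frac1\mu-c\Big),\ \frac1c\sqrt{\frac\mu M}\Big\}\ \le\ L^*\ \le\ \mu\Big(\log^*\frac1\mu+c\Big)+c\sqrt{\frac\mu M}.$$
*In particular, $|L^*/\mu-\log^*(1/\mu)|\le c$ whenever $M\ge1/\mu$.*

*Proof:* By (3) and Lemma 3, every policy has $L\ge\mu(\log^*(1/L)-c)$. If $L\le\sqrt\mu$, then $\log^*(1/L)\ge\log^*(1/\mu)-1$. If not, then $L/\mu>\mu^{-1/2}\ge\log^*(1/\mu)-c$. Together with Lemma 2, this proves the lower bound.

For the upper bound, use the tower rests with
$$j=\log^*(1/\mu),\qquad n=\big\lceil(a_0+(M\mu)^{-1/2})/p\big\rceil,\qquad R=\lceil a\rceil.$$
By (6), $2^je^{-\Lambda_{j+1}}\le1/\mathrm{tow}(j)\le\mu$. Also $\mu R\le c\mu+\sqrt{\mu/M}$. The last two terms of (7) are at most $c/(Ma)\le c\sqrt{\mu/M}$. ∎

### B. Task Queues of Arbitrary Capacity

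**Theorem 9.** *For every $\eta\in(0,1)$ there is a constant $c_\eta$ such that in (S2), for all $M\ge2K$ and $C\ge1$,*
$$\max\Big\{e^{-\Phi-cC},\ \frac1{cMC}\Big\}\ \le\ L^*\ \le\ c_\eta\Big(e^{-(1-\eta)\Phi}+\frac1{MC}\Big).$$
*In particular, $\ln(1/L^*)\sim\min\{\Phi,\ln(MC)\}$ as $C\to\infty$, uniformly in $M$ and $K$.*

*Proof:* The lower bound is given by Lemmas 2 and 4.

It suffices to prove the upper bound for small $\eta$, with $1-c\eta$ in place of $1-\eta$. Since $q\le\ln2$, bounded values of $C$ are absorbed in $c_\eta$. So let $C$ be large in terms of $\eta$, and set $R=\lceil\eta C\rceil$. In the choices below, the factors $2^d$ and $r_d$ and the number of terms in (7) contribute at most $e^{cC}\le e^{\eta\Phi}$. It is therefore enough to show that
$$e^{-\Lambda_{j+1}}\le e^{-(1-c\eta)\Phi},\qquad e^{-\Lambda_d}\psi_d\le e^{-(1-c\eta)\Phi}\ \ (d\le j),\qquad \frac{e^{-a/c}}{M}\le\frac{c_\eta}C. \tag{8}$$
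We use the bound $\Pr[\mathrm{Bin}(l,p)\ge s]\le(elp/s)^s$.

*Case 1: $pC\le\eta\ln C$.* Here $\Phi\le(1+\eta)C\ln C$. Take $n=\lceil(\ln^2C)/p\rceil$, $j=R$ and all $r_d=1$. Then $\Lambda_{j+1}\ge\eta C\ln^2C\ge\Phi$ and $e^{-a/c}\le1/C$. Each $\psi_d$ is the probability that a binomial variable of mean at most $4\ln^2C$ reaches a level of at least $(1-3\eta)C$. Hence $\psi_d\le e^{-(1-4\eta)C\ln C}$, and (8) holds.

In the other two cases $pC>\eta\ln C$, and we start from
$$n=R,\qquad j=C-4n-2,\qquad r_d=1+\lfloor d/n\rfloor .$$
Then $R\ge a\ge\eta pC\ge\eta^2\ln C\ge a_0$. The rests are admissible, because $r_d\le e^d$. Since $nr_d\ge d+1$, we have $\Lambda_d\ge qd^2/2$. Moreover
$$(r_d+2)n\le3n+d<C-R-j+d-1,$$
so $\psi_d=0$. Finally, $1/M\le p$ gives $e^{-a/c}/M\le pe^{-\eta pC/c}\le c/(\eta C)$.

*Case 2: $pC>\ln^2C$.* Here $C\ln C\le\eta\Phi$. Hence $\Lambda_{j+1}\ge qj^2/2\ge(1-c\eta)\Phi$, and (8) holds.

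*Case 3: $\eta\ln C<pC\le\ln^2C$.* For the $n$ deepest levels $j-n<d\le j$, replace the rest length by $r_d=\lceil\ln C\rceil$. This is admissible, since $\Lambda_d\ge aC/2$ at these levels. Now
$$\Lambda_{j+1}\ge q(j-n)^2/2+na\ln C\ge q(j-n)^2/2+C\ln C .$$
At each modified level, $\Lambda_d\ge q(j-n)^2/2$. The binomial variable in $\psi_d$ has mean at most $\ln^4C$ and must reach at least $C-2n$. Hence $\psi_d\le e^{-(1-3\eta)C\ln C}$, and (8) holds again. ∎

**Corollary 10.** *In (S2), let $M\to\infty$. Set $C_M=\ln M/\ln\ln M$ if $K$ is fixed, and $C_M=\sqrt{2\ln M/q}$ if $K/M$ is fixed. Fix $\eta\in(0,1)$. If $C\ge(1+\eta)C_M$, then $L^*=\Theta(1/(MC))$. If $C\le(1-\eta)C_M$, then $L^*\ge M^{-1+\eta/2}$ for large $M$.*

*Proof:* For large $M$, (1) gives $\Phi\ge(1+\eta/2)\ln(MC)$ in the first case and $\Phi+cC\le(1-\eta/2)\ln M$ in the second. Apply Theorem 9. ∎

### C. Delay in Heavy Traffic

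**Theorem 11.** *In (S3), for all $M\ge2$,*
$$\max\Big\{\log^*\frac1\epsilon-c,\ \frac1{cM\epsilon}\Big\}\ \le\ b^*\ \le\ \log^*\frac1\epsilon+c+\frac c{M\epsilon}.$$

*Proof:* The lower bound follows from Lemmas 2 and 3, since $L=0$ and $\log^*(1/(2\epsilon))\ge\log^*(1/\epsilon)-1$. The upper bound is proved in Appendix C. ∎

For $M\ge1/\epsilon$, the optimal mean delay is thus $M(\log^*(1/\epsilon)+O(1))$ slots. By Proposition 5, exhaustive service exceeds it by an unbounded factor as $\epsilon\to0$.

## VI. Indexability for Arbitrary Capacity

The lower bounds above rest on the way reports descend one step at a time. The same property yields indexability.

Consider a single arm with states $0,\dots,C$, where $C<\infty$, and with passive and active transition probabilities $p^{(0)}_{xy}$ and $p^{(1)}_{xy}$. Assume only that
$$p^{(0)}_{xy}=0\ \text{ for }y<x,\qquad p^{(1)}_{xy}=0\ \text{ for }y<x-1. \tag{9}$$
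This covers our model with $\mu=0$ at any load. It also covers batch arrivals, and arrivals that depend on the state or the action, including [1, Sec. IV].

An activation reveals the state and earns one if the state is nonzero. Passivity earns a subsidy $m$. Rewards are discounted by $\beta\in(0,1)$. Let $\mathcal P(m)$ be the set of beliefs, that is, distributions on $\{0,\dots,C\}$, at which passivity is optimal. The arm is *indexable* [2] if $\mathcal P(m)$ increases from the empty set to the whole simplex as $m$ increases.

**Theorem 12.** *Under (9), the arm is indexable for every finite $C$ and every $\beta\in(0,1)$.*

*Proof:* Passivity is optimal everywhere for $m\ge1$, and nowhere for $m<-1/(1-\beta)$.

For $m<1$, subtract $m$ from all rewards and divide by $1-m$. Passivity now earns $0$, a successful activation earns $1$, and an empty activation earns $-\theta$. Here $\theta=m/(1-m)$ is increasing in $m$.

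Let $H_y(\theta)$ be the optimal value when the arm is activated now and reports $y$. It is convex and Lipschitz in $\theta$. Consider a $\theta$ at which all the $H_y$ are differentiable, and fix an optimal stationary policy. Its value, as a function of the penalty, is a supporting line of $H_y$. Hence $-H_y'(\theta)=e_y$, the expected discounted number of empty activations under that policy.

By (9), consecutive reports fall by at most one. Starting from a report $y\ge1$, no empty activation can therefore precede the time $\tau$ of the first report $y-1$. Consequently $e_y=\mathrm E[\beta^\tau]\,e_{y-1}\le e_{y-1}$. Integrating, we find that for $\theta<\theta'$ the difference
$$\delta_y=H_y(\theta)-H_y(\theta')$$
is nonnegative and nonincreasing in $y$.

Now fix a belief $\omega$. Let $Q(0)$ have law $\omega$, and let $Q(s)$ be the state after $s$ passive slots. Waiting $s$ slots and then activating has value $g_s(\theta)=\beta^s\,\mathrm EH_{Q(s)}(\theta)$, with $g_\infty=0$. Since $g_s\to0$, passivity is optimal exactly when $g_s\ge g_0$ for some $1\le s\le\infty$. By (9), $Q(s)\ge Q(0)$, so
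$$g_s(\theta)-g_s(\theta')=\beta^s\,\mathrm E\delta_{Q(s)}\le\mathrm E\delta_{Q(0)}=g_0(\theta)-g_0(\theta').$$
Thus $g_s-g_0$ is nondecreasing in $\theta$, and $\mathcal P(m)$ is increasing. ∎

## VII. Conclusions

When queues are seen only at service, a waiting task is also a means of observing its queue without risk. For symmetric Bernoulli arrivals, we have determined how many tasks should be kept for this purpose. With unbounded queues and enough nodes, the mean backlog needed is an iterated logarithm, up to an additive constant. With finite queues at load one and no expiration, the loss has exponent (1) until it reaches the order $1/(MC)$. The MP, which is optimal at capacity one, has an exponent that is at most linear in $C$.

We have not identified an exactly optimal policy for finite $M$, and our constants are not optimized. The delay theorem is proved for one server only. Indexability with expiration remains open, as does the question of whether the Whittle index policy attains the bounds of Section V.

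## Appendix A: Proof of Lemma 6

*Classification of frames.* Call a frame $l$ set by (R1) *capped* if $x_{l-1}>j+n$. Call it *regular* if frame $l-1$ was also set by (R1) and was not capped. In a regular frame,
$$x_{l-1}=j+N_{l-2},\qquad X_l=N_{l-2}. \tag{10}$$
Every frame that is not regular belongs to an *episode*. An episode of depth $d$ begins with the $r_d$ frames of a rest. If the rest ends with a balance above $j$, the episode continues through any capped frames and ends with one uncapped frame.

Suppose the rest starts after frame $k$. Let $A=N_k+\dots+N_{k+r_d-1}\sim\mathrm{Bin}(nr_d,p)$. A capped frame does not increase the balance, lowers it by $n-a\ge a$ on average, and leaves it above $j$. By optional stopping, given $A$, there are on average at most $A/a$ capped frames. Thus, given $A$, the episode has mean length at most $r_d+1+A/a$. Each of its frames $l$ satisfies
$$j-d\le x_{l-1}\le j-d+A,\qquad X_l\le A+1. \tag{11}$$

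*Rates of episodes.* Let $\sigma_d$ be the stationary probability that a rest of depth $d$ starts after a given frame. Observe the balance only in frames with $X_k\ge1$.

For $d\ge1$, the balance enters the set $\{x\le j-d\}$ only through a rest of depth $d-1$ with $A=0$. For $d=0$, it enters only when $N_{k-1}=0$. It leaves the set whenever a rest of depth $d$ has $A\ge2$, which has probability at least $1/2$.

Entries and exits have equal rates. Hence $\sigma_0\le2e^{-a}$ and $\sigma_d\le2\sigma_{d-1}e^{-qnr_{d-1}}$, so
$$\sigma_d\le2^{d+1}e^{-a-\Lambda_d}. \tag{12}$$
Since $\iota=\sigma_je^{-qnr_j}$, part c) follows.

*Moments.* By stationarity, (11), (12) and admissibility, the contribution of episodes to each of $\mathrm E(X_l-a)^4$ and $\mathrm E(x_{l-1}-j-a)^4$ is at most
$$\sum_d\sigma_d\,\mathrm E\big[(r_d+1+A/a)(A+a+d+1)^4\big]\le ca^4e^{-a}\sum_d2^d(d+1)^4r_d^5e^{-\Lambda_d}\le ca^4e^{-a}.$$
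The last step uses $r_d^5e^{-\Lambda_d}\le e^{-\Lambda_d/2}\le e^{-ad/2}$. The same bound covers the second moments.

By (10), regular frames contribute at most the corresponding moments of $\mathrm{Bin}(n,p)$. This proves a), since $Y_l=x_{l-1}+N_{l-1}$. Part b) follows by applying the Cauchy–Schwarz and Chernoff inequalities to the binomial contribution.

*Tail.* We have $Y_l+N_l=x_{l-1}+N_{l-1}+N_l$. The last two terms are independent of $x_{l-1}$ and of the type of frame $l$. Regular frames contribute at most $\psi_0$ to the probability in d).

Let $N''\sim\mathrm{Bin}(2n,p)$ be independent of $A$. By (11), episodes of depth $d$ contribute at most
$$\sigma_d\,\mathrm E\big[(r_d+1+A/a)\,\mathbf 1\{A+N''\ge C'-j+d\}\big]\le3\sigma_dr_d\psi_d .$$
For the term $A/a$, we wrote $A$ as a sum of $nr_d$ Bernoulli variables and conditioned each in turn to equal one. Part d) now follows from (12). ∎

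## Appendix B: Proof of Proposition 7

We first bound the rate of dropped requests, and then compare the real and virtual queues.

*Step 1.* In frame $k$, let $D_k$ count the dropped requests and $U_k$ the unused services. Let $B_k$ be the number of postponed requests before the frame. By construction,
$$B_{k+1}=B_k+\Delta_k+U_k-D_k,\qquad U_k+D_k\le|\Delta_k|,\qquad|B_{k+1}-B_k|\le|\Delta_k| .$$
Define
$$W_k=\sum_i(Y_{i,k}-\mathrm EY),\qquad\xi_k=\sum_i(N_{i,k}-a),\qquad\bar I_k=\sum_iI_{i,k}.$$
By (5), the bounded process $V_k=B_k-MR/2+W_k$ satisfies
$$V_{k+1}=V_k+\xi_k+J_k,\qquad J_k=\bar I_k+U_k-D_k .$$
The variable $\xi_k$ has mean zero and is independent of $(V_k,J_k)$. Hence
$$\mathrm EV_{k+1}^2-\mathrm EV_k^2=\mathrm E\big[\xi_k^2+J_k^2+2W_kJ_k\big]+2\,\mathrm E\big[(B_k-MR/2)J_k\big]. \tag{13}$$

The virtual queues are independent, $\mathrm E\Delta_k=M\iota$ by (5), and $\bar I_k\le M$. By Lemma 6a), the second moments of $\xi_k$, $W_k$, $\Delta_k$, $\bar I_k$ and $J_k$ are all at most $c\Gamma$, where $\Gamma=aM+M^2\iota$. The first expectation on the right of (13) is thus at most $c\Gamma$.

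In a good frame, $D_k>0$ only if $B_{k+1}$ is the upper end of $\mathcal B$, and $U_k>0$ only if it is the lower end. Both ends are at distance at least $MR/5$ from $MR/2$. In every frame, $|B_k-MR/2|\le MR/4$. Therefore
$$(B_k-MR/2)J_k\le-\frac{MR}5D_k+\Delta_k^2+\frac{MR}4\bar I_k+\frac{MR}2|\Delta_k|\,\mathbf 1\{\text{frame }k\text{ is not good}\}.$$

Let $\Sigma=\sum_iZ_i$. By Lemma 6b), we can fix $a_0$ so that $\mathrm E\Sigma\le aM/2000$. In a frame that is not good, we then have $|\Delta_k|\le aM/100+\Sigma\le11\Sigma$ and $\Sigma-\mathrm E\Sigma\ge\Sigma/2\ge aM/2000$. Hence
$$\mathrm E\big[|\Delta_k|\,\mathbf 1\{\text{not good}\}\big]\le\frac{c\,\mathrm E(\Sigma-\mathrm E\Sigma)^4}{(aM)^3}\le\frac{cM^2\,\mathrm EZ^4}{(aM)^3}\le\frac{ce^{-a/c}}M .$$

Average (13) over frames. Its left side telescopes, so the long-run mean number $\bar D$ of drops per frame, taken as a limsup, satisfies
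$$\frac{\bar D}{aM}\le c\Big(\iota+\frac1{MR}+\frac{e^{-a/c}}{M^2}\Big). \tag{14}$$

*Step 2.* Give each node an initially empty *shadow queue* $\hat Q$, which admits every arrival and has no expiration. It loses one task, if it has any, whenever a request of the node is served or dropped.

We claim that $\hat Q\le Y_k+h$ at the start of frame $k$. If this holds, then at the end of the frame the shadow queue has length at most
$$(Y_k+h-s)^++N_k=(Y_k-X_k+h')^++N_k\le Y_{k+1}+h'. \tag{15}$$
The claim follows by induction. In particular, $\hat Q\le Y_k+N_k+R$ throughout frame $k$.

Let $G=(Q-\hat Q)^+$, updated after every event. Services, including any extra ones, and admitted arrivals never increase $G$. A drop increases it by at most one. An arrival rejected while $\hat Q<C$ decreases it by one.

Before each expiration step, mark $G$ of the real tasks. The expiration of a marked task decreases $G$ by one, and at most $\hat Q$ tasks are unmarked.

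Since $G\ge0$, the number of lost tasks is at most the sum of three counts: drops, expirations of unmarked tasks, and arrivals that find $\hat Q\ge C$. Dividing by the arrival rate gives
$$L\le\frac{\bar D}{aM}+\mu\,\mathrm E[Y_k+N_k+R]+\Pr[Y_k+N_k\ge C-R].$$
Now (7) follows from (14) and Lemma 6. ∎

## Appendix C: Proof of the Upper Bound in Theorem 11

Take $n=\lceil20/p\rceil$, $j=\log^*(1/\epsilon)$ and the tower rests. Then $a\le21$ and $aM=(1-\epsilon)n$.

No request is dropped. The requests of frame $k$ join a single first-in first-out line at the start of that frame. The CC needs to know them only once all earlier requests have been served, and by then it has learned the required balances.

With $\Delta_k=\sum_iX_{i,k}-n$, the line length obeys $B_{k+1}=(B_k+\Delta_k)^+$, with $B_1=0$. Let $h_i$ count the requests of node $i$ in the line. The induction (15) applies directly to the real queues, so Lemma 6a) gives
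$$b\le j+c+\sup_k\mathrm EB_k/M .$$

Define $W_k$, $\xi_k$ and $\bar I_k$ as in Appendix B, and put $\alpha=\epsilon n/3$. By (5),
$$\Delta_k=\xi_k+\bar I_k+W_k-W_{k+1}-3\alpha .$$
Unrolling the recursion for $B_k$, with all maxima over $0\le s\le k$, we obtain
$$B_{k+1}\le\max_s\sum_{l=k-s+1}^k(\xi_l-\alpha)+\max_s\sum_{l=k-s+1}^k(\bar I_l-\alpha)+\max_s\,(W_{k-s+1}-\alpha s)+|W_{k+1}| .$$

We use Kingman's inequality [15]: a random walk started at zero, with i.i.d. increments of mean $-\alpha'<0$ and variance $v$, has expected supremum at most $v/(2\alpha')$. Since $\mathrm{Var}\,\xi_l\le n$, the first maximum has mean at most $c/\epsilon$.

For the second maximum, bound $\bar I_l$ by the number of nodes with no arrival in the $r_j$ frames before frame $l$. This number has law $\mathrm{Bin}(M,\zeta)$, where $\zeta=e^{-qnr_j}\le e^{-10/\epsilon}\le\epsilon/6$ by (6). Its mean is at most $\alpha/2$, because $M\le n$. These numbers are independent within each residue class of $l$ modulo $r_j$. Applying Kingman's inequality to each class bounds the mean of the second maximum by $r_jM\zeta/\alpha$. This is at most $c/\epsilon$, since $r_j\zeta\le1$.

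Finally, the $W_l$ are identically distributed, with $\mathrm EW^2\le cM$. The last two terms together have mean at most
$$\sum_{s\ge0}\mathrm E(W-\alpha s)^++\mathrm E|W|\le2\,\mathrm E|W|+\frac{\mathrm EW^2}{2\alpha}\le c\sqrt M+\frac c\epsilon .$$
Hence $\mathrm EB_k\le c\sqrt M+c/\epsilon$, which gives $b\le\log^*(1/\epsilon)+c+c/(M\epsilon)$. ∎
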